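# An Averaged-Energy Proof of Convergence for the Projected Nesterov's Proximal-Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the iterates of the projected Nesterov's proximal-gradient (PNPG) algorithm of Gu and Dogandžić converge to a minimizer. The proof covers adaptive step sizes, inexact proximal mappings, and a convex-set constraint. We take a running average of the energy that yields the $\mathcal O(k^{-2})$ rate. This average is eventually monotone, and it equals the squared distance from the iterate to a minimizer plus a scalar that does not depend on the minimizer. Convergence then follows by extracting one subsequence. We need neither the summability estimates of the original proof nor the Toeplitz-type lemma and the comparison of two cluster points used in recent proofs for Nesterov-type methods. The hypotheses are weaker than the original ones and include the momentum constants used in practice.

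## I. Introduction

A signal with a sparse representation can often be recovered from far fewer measurements than it has entries, and side information such as nonnegativity improves the recovery further. Both kinds of knowledge can be exploited by minimizing

$$f(x)=\mathcal L(x)+u\,r(x),\qquad x\in\mathbb R^p \tag{1}$$

where $\mathcal L$ is a negative log-likelihood, $u>0$, and $r$ is a regularizer. The model case is $r(x)=\|\Psi^Tx\|_1+\mathbb I_C(x)$, with a sparsifying dictionary $\Psi$ and the indicator function of a constraint set $C$. We assume throughout that

- $C$ is closed and convex, and $\mathcal L$ is convex and differentiable on $C\subseteq\operatorname{dom}\mathcal L$;
- $r$ is proper, convex, and lower semicontinuous, with $\operatorname{dom}r\subseteq C$;
- the set $S$ of minimizers of $f$ is nonempty.

This is the setting of the convergence analysis of Gu and Dogandžić [1], with its tacit conventions written out. In particular, $f$ is lower semicontinuous, and $\nabla\mathcal L$ need not be Lipschitz continuous.

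The PNPG algorithm [1] adds three features to Nesterov's acceleration [2], [3]: a projection of the extrapolated point onto $C$, step sizes that may both grow and shrink, and inexact proximal steps. Its analysis consists of a rate bound [1, Th. 1] and a proof that the iterates converge [1, Th. 2]. The latter follows Chambolle and Dossal [4] and rests on a chain of summability estimates.

Jang and Ryu [5] and Boţ, Fadili, and Nguyen [6] later found a much shorter route to convergence of Nesterov-type iterates, which also settles the classical choice of momentum. Salzo [7] extended it to inexact steps, and streamlined accounts appear in [8] and [9, Sec. 2.1]. This is the simplest earlier argument that we know. It subtracts the energies attached to two cluster points and uses a Toeplitz-type lemma to transfer the limit of the difference to the iterates.

In this paper, we *average one energy* instead of subtracting two. Subtraction discards the monotonicity of the energy, whereas averaging keeps it and produces a Lyapunov function for the iterates themselves (Lemma 2). We prove everything that we use, including the rate bound.

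We write $\|\cdot\|$ for the Euclidean norm and $f^\star=\min f$. The projection onto $C$ is denoted by $P_C$; it satisfies $\|P_C(v)-w\|\le\|v-w\|$ for $w\in C$. Inexactness is measured as in [1], [10].

**Definition 1.** For $\lambda>0$ and $\varepsilon\ge0$, we write $x\approxeq_\varepsilon\operatorname{prox}_{\lambda r}v$ if $(v-x)/\lambda$ is an $\frac{\varepsilon^2}{2\lambda}$-subgradient of $r$ at $x$, that is, if

$$\lambda r(x)\le\lambda r(w)+(x-w)^T(v-x)+\varepsilon^2/2\qquad\text{for all }w. \tag{2}$$

Note that (2) forces $x\in\operatorname{dom}r$.

Section II recalls the algorithm. Section III states the convergence results and compares the proofs, Section IV gives an example, and Section V concludes. The new argument is in Appendix B.

## II. Reconstruction Algorithm

Fix momentum constants

$$\gamma\ge2,\qquad b\in[0,1/4]. \tag{3}$$

Take any $x_{-1},x_0\in\mathbb R^p$ and set $\theta_0=\theta_1=1$. As in [1, Ths. 1 and 2], we consider PNPG without restart. Iteration $k\ge1$ is

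$$\theta_k=\frac1\gamma+\sqrt{b+\frac{\beta_{k-1}}{\beta_k}\,\theta_{k-1}^2}\qquad(k\ge2) \tag{4a}$$

$$\hat x_k=x_{k-1}+\frac{\theta_{k-1}-1}{\theta_k}\,(x_{k-1}-x_{k-2}),\qquad \bar x_k=P_C(\hat x_k) \tag{4b}$$

$$x_k\approxeq_{\varepsilon_k}\operatorname{prox}_{\beta_kur}\bigl(\bar x_k-\beta_k\nabla\mathcal L(\bar x_k)\bigr). \tag{4c}$$

The step sizes $\beta_k>0$ may come from any rule that enforces the *majorization condition*

$$\mathcal L(x_k)\le\mathcal L(\bar x_k)+(x_k-\bar x_k)^T\nabla\mathcal L(\bar x_k)+\frac{\|x_k-\bar x_k\|^2}{2\beta_k}. \tag{5}$$

Define the centered objective and the cumulative error,

$$\Delta_k=f(x_k)-f^\star,\qquad \mathcal E_k=\sum_{i=1}^k(\theta_i\varepsilon_i)^2$$

which are finite for $k\ge1$. Let $t_k=1/\theta_k$ and $z_k=x_{k-1}+\theta_k(x_k-x_{k-1})$. Then $z_0=x_0$ and

$$x_k=(1-t_k)\,x_{k-1}+t_k\,z_k. \tag{6}$$

The *energy* attached to $x^\star\in S$ is

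$$W_k(x^\star)=\|z_k-x^\star\|^2+a_k \tag{7}$$

where $a_0=0$ and $a_k=2\beta_k\theta_k^2\Delta_k-\mathcal E_k$ for $k\ge1$.

**Lemma 1.** *If $k\ge1$ and $\theta_k\ge1$, then $W_k(x^\star)\le W_{k-1}(x^\star)$ for every $x^\star\in S$.*

*Proof:* See Appendix A. ∎

This is the standard energy inequality [3], and all the proofs discussed above start from a version of it. We derive it from a single test point, as in [4], [11], and treat the projection as in [1], [12].

## III. Convergence Analysis

We first record the rate bound.

**Theorem 1 (Convergence of the Objective Function).** *If $\theta_i\ge1$ for all $i$, then for $x^\star\in S$ and $k\ge1$,*

$$\Delta_k\le\frac{\|x_0-x^\star\|^2+\mathcal E_k}{2\beta_k\theta_k^2}\le\gamma^2\,\frac{\|x_0-x^\star\|^2+\mathcal E_k}{2\bigl(\sqrt{\beta_1}+\sum_{i=1}^k\sqrt{\beta_i}\bigr)^2}. \tag{8}$$

*If $\theta_i\ge1$ only for $i>J$, then (8) holds for $k>J$ with $W_J(x^\star)$ in place of $\|x_0-x^\star\|^2$.*

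*Proof:* By (7) and Lemma 1, $a_k\le W_k(x^\star)\le W_J(x^\star)$ for $k>J$. This is the first inequality, since $W_0(x^\star)=\|x_0-x^\star\|^2$. By (4a), $\theta_i\sqrt{\beta_i}\ge\theta_{i-1}\sqrt{\beta_{i-1}}+\sqrt{\beta_i}/\gamma$ for $i\ge2$. Summing and using $\theta_1=1\ge2/\gamma$ gives

$$\gamma\,\theta_k\sqrt{\beta_k}\ge\sqrt{\beta_1}+\sum_{i=1}^k\sqrt{\beta_i} \tag{9}$$

and hence the second inequality. ∎

The bound (8) is that of [1, Th. 1]. It is $\mathcal O(k^{-2})$ when $\mathcal E_k$ is bounded and $\inf_k\beta_k>0$.

The condition $\theta_i\ge1$ is implicit in [1], whose derivation multiplies an inequality by $\theta_i^2-\theta_i$. Section IV shows that (8) can fail without it. It always holds for $(\gamma,b)=(2,1/4)$. By induction, it also holds if $\beta_i\le\beta_{i-1}/\xi$ for all $i\ge2$, where $\xi>0$ and $b+\xi\ge(1-1/\gamma)^2$. This covers nonincreasing step sizes and the default tuning $(\gamma,b,\xi)=(2,0,0.8)$ of [1].

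We now state the main result.

**Theorem 2 (Convergence of Iterates).** *Let $(\gamma,b)$ satisfy (3), and assume that*

1. *$\mathcal E_\infty=\lim_k\mathcal E_k<+\infty$;*
2. *$\sum_k\sqrt{\beta_k}=+\infty$;*
3. *there is a $J\ge0$ such that $\theta_k\ge1$ for all $k>J$.*

*Then $x_k$ converges to a minimizer of $f$.*

*Proof:* See Appendix B. ∎

**Corollary 1.** *If (3) holds, $\mathcal E_\infty<+\infty$, and $0<\beta_{\min}\le\beta_k\le\beta_{\max}<+\infty$ for all $k$, then $x_k$ converges to a minimizer of $f$.*

*Proof:* Assumption 2 is clear. By (9), $\theta_k\ge\frac{k+1}{\gamma}\sqrt{\beta_{\min}/\beta_{\max}}$, which gives Assumption 3. ∎

Since weak and norm convergence agree in $\mathbb R^p$, [1, Th. 2] is the special case $\gamma>2$, $b\le1/\gamma^2$ of Corollary 1. That case excludes the default choice $(\gamma,b)=(2,0)$.

To prove Theorem 2, we average the energies with the weights that turn $(z_k)$ into $(x_k)$ in (6):

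$$V_0=W_0,\qquad V_k=(1-t_k)\,V_{k-1}+t_k\,W_k. \tag{10}$$

**Lemma 2.** *Under Assumptions 1 and 3 of Theorem 2, there is a real sequence $(c_k)$, bounded below, such that for every $x^\star\in S$,*

$$V_k(x^\star)=\|x_k-x^\star\|^2+c_k. \tag{11}$$

*Moreover, $V_k(x^\star)$ is bounded and eventually monotone in $k$.*

*Proof:* See Appendix B. ∎

### A. Other Approaches to Convergence of Iterates

The energy inequality is common to all the proofs, so we compare what comes after it.

The proof in [1, App. B] uses the slack $\gamma>2$ to show that $\sum_k\pi_k\Delta_k$ is finite for certain weights $\pi_k$, and then that $\sum_k(2\theta_k-1)\|x_k-x_{k-1}\|^2$ is finite. It next bounds an infinite sum of products of momentum coefficients. Finally, it unrolls a recursion for the positive increments of $\|x_k-x^\star\|^2$ and exchanges two summations. None of these steps is needed here.

The argument of [5]–[9] has five steps:

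1. bound $(z_k)$ and, through (6), $(x_k)$;
2. subtract the energies of two cluster points $x',x''$, so that $z_k^T(x'-x'')$ converges;
3. control the growth of $\theta_k$, so that $\sum_k1/\theta_k=+\infty$;
4. deduce that $x_k^T(x'-x'')$ converges, using a Toeplitz or Stolz–Cesàro theorem such as [13, Lemma A.4] (see [8, Lemma 4.1] and [9, Lemma 2.8]);
5. evaluate this limit along two subsequences to get $x'=x''$.

These papers do not treat PNPG, but their argument can be adapted to it, and convergence at the critical momentum $\gamma=2$ is their discovery. We also owe to them the use of (6) and of the fact that $a_k$ does not depend on $x^\star$.

Our contribution is the sequence (10), which we have not seen used for this purpose. It converges because it is bounded and monotone from some index on. We never need to know that its limit is that of $W_k$, so steps 3 and 4 disappear. The identity (11) gives boundedness of $(x_k)$ at once, and a single subsequence replaces steps 2 and 5. The only limit theorems used are the convergence of bounded monotone sequences and the Bolzano–Weierstrass theorem.

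The tools on either side of (10) are classical. Averaging quadratics with a common Hessian is familiar from estimate sequences [14]. The passage from (11) to convergence is a variant of the Fejér–Opial argument [15], a version of which with an additive scalar sequence appears in [16].

### B. Relationship with FISTA

The fast iterative shrinkage-thresholding algorithm (FISTA) [3] is the case of (4) with $C=\mathbb R^p$, constant $\beta_k$, $\varepsilon_k=0$, and $(\gamma,b)=(2,1/4)$. Here $J=0$ and $W_1\le W_0=V_0$, so the proof of Lemma 2 gives $c_k\ge0$ and

$$\|x_k-x^\star\|^2+c_k\le\|x_{k-1}-x^\star\|^2+c_{k-1}\qquad\text{for all }k\ge1,\ x^\star\in S.$$

Thus FISTA becomes Fejér monotone once a coordinate is appended: the distance from $(x_k,\sqrt{c_k})$ to any point of $S\times\{0\}$ never increases.

## IV. Numerical Example

We show that the condition $\theta_i\ge1$ cannot be removed from the first part of Theorem 1. Let $p=1$, $C=\mathbb R$, $r=0$, $\mathcal L(x)=x^2/2$, and $\varepsilon_k=0$. Then $x_k=(1-\beta_k)\hat x_k$, and (5) holds whenever $\beta_k\le1$.

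Take $(\gamma,b)=(100,0)$, $\beta_1=1/20000$, $\beta_k=1/2$ for $k\ge2$, and $x_0=96/(1-\beta_1)$. The exact values are

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\theta_k$ | $1$ | $0.02$ | $0.03$ | $0.04$ |
| $x_k$ | $96$ | $48$ | $808$ | $-8811$ |

Hence $\Delta_4>3.8\times10^7$, whereas both bounds in (8) are below $1.1\times10^7$.

This example satisfies the hypotheses of Corollary 1, with $\gamma>2$ and $b\le1/\gamma^2$. A proof of [1, Th. 2] at full strength must therefore allow finitely many indices with $\theta_k<1$, which is why Theorem 2 includes the index $J$.

## V. Conclusion

Averaging the standard energy with the algorithm's own weights gives a Lyapunov function for the PNPG iterates. Their convergence then follows from one quadratic identity, one chain of inequalities, and one subsequence. The adaptive step size, the projection, and the proximal errors require no estimates beyond those behind the rate bound.

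## Appendix A: Proof of Lemma 1

Let $g=\nabla\mathcal L(\bar x_k)$ and $w=(1-t_k)x_{k-1}+t_kx^\star$. If $k=1$, then $w=x^\star$. If $k\ge2$, then $w$ is a convex combination of two points of $\operatorname{dom}r$. In both cases $w\in\operatorname{dom}r\subseteq C$.

By (2) and (4c),

$$\beta_ku\,[r(x_k)-r(w)]\le(x_k-w)^T(\bar x_k-x_k-\beta_kg)+\varepsilon_k^2/2.$$

By (5) and the convexity inequality $\mathcal L(w)\ge\mathcal L(\bar x_k)+(w-\bar x_k)^Tg$,

$$\beta_k[\mathcal L(x_k)-\mathcal L(w)]\le\beta_k(x_k-w)^Tg+\|\bar x_k-x_k\|^2/2.$$

Add the two inequalities, complete the square, and use $w\in C$:

$$\begin{aligned}2\beta_k[f(x_k)-f(w)]&\le\|\bar x_k-w\|^2-\|x_k-w\|^2+\varepsilon_k^2\\&\le\|\hat x_k-w\|^2-\|x_k-w\|^2+\varepsilon_k^2.\end{aligned} \tag{A1}$$

The definitions give $\theta_k(x_k-w)=z_k-x^\star$ and $\theta_k(\hat x_k-w)=z_{k-1}-x^\star$. Multiplying (A1) by $\theta_k^2$ and subtracting $\mathcal E_k$ therefore yields

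$$W_k(x^\star)\le\|z_{k-1}-x^\star\|^2+2\beta_k\theta_k^2\,[f(w)-f^\star]-\mathcal E_{k-1}. \tag{A2}$$

For $k=1$, the right-hand side equals $W_0(x^\star)$. For $k\ge2$, convexity gives $f(w)-f^\star\le(1-t_k)\Delta_{k-1}$. Also, by $\theta_k\ge1$, (3), and (4a),

$$\theta_k^2(1-t_k)=\Bigl(\theta_k-\frac12\Bigr)^2-\frac14\le\Bigl(\theta_k-\frac1\gamma\Bigr)^2-b=\frac{\beta_{k-1}}{\beta_k}\,\theta_{k-1}^2.$$

Hence the right-hand side of (A2) is at most $W_{k-1}(x^\star)$. ∎

## Appendix B: Convergence of Iterates

*Proof of Lemma 2:* Fix $x^\star\in S$ and omit it from $V_k$ and $W_k$. For any real $t_k$, (6) implies

$$(1-t_k)\|x_{k-1}-x^\star\|^2+t_k\|z_k-x^\star\|^2=\|x_k-x^\star\|^2+t_k(1-t_k)\|z_k-x_{k-1}\|^2.$$

So (11) follows from (7) and (10) by induction, with $c_0=0$ and

$$c_k=(1-t_k)c_{k-1}+t_ka_k+t_k(1-t_k)\|z_k-x_{k-1}\|^2 \tag{B1}$$

which does not involve $x^\star$.

For $k>J$ we have $0<t_k\le1$, $a_k\ge-\mathcal E_\infty$, and, by Lemma 1, $W_k\le W_J$. Induction in (B1) and (10) then gives

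$$\min(c_J,-\mathcal E_\infty)\le c_k\le V_k\le\max(V_J,W_J).$$

Finally, $V_k$ lies between $V_{k-1}$ and $W_k$ for $k>J$. If $W_k\le V_{k-1}$ for some $k>J$, then

$$W_{k+1}\le W_k\le V_k\le V_{k-1}.$$

The same condition thus holds at $k+1$, and $V$ is nonincreasing from then on. If there is no such $k$, then $V$ is increasing from index $J$ on. ∎

*Proof of Theorem 2:* By Lemma 2, $(x_k)$ and $(c_k)$ are bounded. Choose a subsequence along which $c_k$ tends to $c=\liminf_kc_k$ and $x_k$ tends to some point $x^\star$. By Theorem 1 and Assumptions 1–3, $\Delta_k\to0$, so $x^\star\in S$ by lower semicontinuity. Lemma 2 now shows that $V_k(x^\star)$ converges, and by (11) its limit along the subsequence is $c$. Therefore

$$\limsup_k\|x_k-x^\star\|^2=\lim_kV_k(x^\star)-\liminf_kc_k=0.\qquad∎$$

**Remark 1 (Hilbert spaces).** Lemmas 1 and 2 and Theorem 1 hold unchanged in a real Hilbert space, where Opial's argument [15] then gives weak convergence. Let $x^\star$ be a weak cluster point of the bounded sequence $(x_k)$. It lies in $S$ by weak lower semicontinuity. For $y\in S$, (11) gives

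$$V_k(y)-V_k(x^\star)=\|x^\star-y\|^2+2\langle x_k-x^\star,\,x^\star-y\rangle.$$

Passing to the limit along the corresponding subsequence shows that $x^\star$ is the unique minimizer of $y\mapsto\lim_kV_k(y)$ on $S$. Hence there is only one weak cluster point.
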